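\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tv}{tv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Optimal Rates for Guiding No-Regret Algorithms in System Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a repeated zero-sum game whose column player designs the payoff matrix and wants a no-regret row player to adopt a prescribed mixed strategy. Dinh, Bishop and Tran-Thanh showed that a \emph{stable} learner with regret $O(\sqrt T)$ can be brought to an $\epsilon$-minimax strategy in $O(\epsilon^{-4})$ rounds and held there. We determine the optimal rates for this problem over all bounded matrices and all randomised policies, including their dependence on the numbers of actions. For the same learners, the optimal error at a known deadline is of order $T^{-1/2}$. No deterministic policy makes them all converge to the target. However, a policy that intervenes at random times makes every stable no-regret learner converge in mean, at the optimal rate $t^{-1/4}$ when the regret is $O(\sqrt t)$. Stability can also be relaxed, up to a sharp threshold. Learners with regret $O(t^{\beta})$, $1/2\le\beta<1$, who move by $O(t^{-\alpha})$ after an uninformative round can all be guided if and only if $\alpha>\beta$.
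\end{abstract}

\section{Introduction}

Two players repeatedly play a zero-sum game. The row player runs a no-regret algorithm. The column player is a system designer: she chooses the payoff matrix in advance, and she wants the row player's mixed strategy to approach a target $x^*$. She does not know which algorithm she faces.

Dinh, Bishop and Tran-Thanh~\cite{source} introduced this model, with shared resources and security games as applications. In both, the designer cares about current behaviour. Convergence of time averages is not enough, since the strategies themselves may cycle~\cite{cycles}. The problem has two parts.

\textbf{Games with a sharp minimax solution.} The approach of~\cite{source} is to make $x^*$ the row player's only minimax strategy. A rate of convergence needs more than uniqueness: every other strategy should be exploitable in proportion to its distance from $x^*$. We ask how large this proportion can be with bounded payoffs and $m$ columns.

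\textbf{Last round convergence.} A learner is called stable if it does not move after the designer plays her minimax strategy $y^*$. Theorem~6 of~\cite{source} concerns a stable learner with $n$ actions and regret bound $R(T)$. Within $T$ rounds, the LRCA policy makes it visit a strategy with minimax gap $O(\sqrt{nR(T)/T})$, where it can be frozen. This leaves open whether the rate is optimal, whether the strategies can be made to converge, and whether stability is needed.

\subsection{Main Contributions}

For a fully mixed target and $m\ge n$, put $\gamma=\min\{1,\sqrt{(m-n+1)/n}\}$. Section~\ref{sec:setting} defines $\gamma$ for all targets.

1. We give an explicit matrix in which the minimax gap is at least $\gamma/30$ times the Euclidean distance to $x^*$ (Theorem~\ref{thm:design}).

2. We give a randomised policy under which, in any zero-sum game, the expected gap of every stable no-regret learner tends to zero. The policy knows neither a horizon nor a regret bound (Theorem~\ref{thm:anytime} and Corollary~\ref{cor:stable}). Randomisation is necessary, and almost sure convergence is impossible (Claim~\ref{claim:sure}). With a known deadline and regret bound, the gap $O(\sqrt{nR(T)/T})$ improves to $O(R(T)/T)$ (Theorem~\ref{thm:deadline}).

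3. Our main result, Theorem~\ref{thm:main}, gives matching upper and lower bounds over all matrices and policies. Suppose the learner may move by $\sigma_t$ after a round in which all its actions have equal loss, so that $\sigma=0$ is the stable case. For power laws $R$ and $\sigma$ with $R(t)\sigma_t\to0$, the optimal expected distance to $x^*$ is of order
\[
\frac{R(T)}{\gamma T}+\Big(\frac{R(T)\sigma_T}{\gamma}\Big)^{1/2}\ \text{ at a known deadline,}\qquad
\Big(\frac{R(t)}{\gamma t}\Big)^{1/2}+\Big(\frac{R(t)\sigma_t}{\gamma}\Big)^{1/3}\ \text{ without one.}
\]
If $R(t)\sigma_t\not\to0$, the worst-case distance stays bounded away from zero.

\subsection{Related Work}

The closest work is~\cite{source}. To our knowledge, its Theorem~6 is the best previous guarantee for the whole class of stable learners. LRCA comes from~\cite{lrca}, which proves convergence against particular algorithms such as multiplicative weights. We take two ideas from these papers: alternating $y^*$ with a move towards a best response, and charging the designer's gains to the learner's regret. Best responses to the previous round also give dynamic regret bounds against slowly moving learners~\cite{strategic}.

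Other work steers specified dynamics. Brown, Papadimitriou and Roughgarden~\cite{brown} treat gradient descent. Zhang, Du and Dong~\cite{control} characterise controllability of a known continuous-time Follow the Regularized Leader (FTRL) learner by a neutralising strategy and a rank condition. Our threshold on the number of columns has a similar origin. Game redesign~\cite{redesign} and steering by payments~\cite{steering} handle general no-regret learners, but measure success on average over the rounds. A separation between rates $T^{-1/2}$ and $T^{-1/4}$ also appears in~\cite{fiegel}, for the different problem of uncoupled self-play with bandit feedback.

Games with prescribed solutions go back to~\cite{bks}, and Wu et al.~\cite{wu} install a unique equilibrium at nearly minimal cost. The ratio of distance to gap is a known condition measure for matrix games~\cite{condition}. Our lower bounds use a theorem of Tikhomirov~\cite{tikhomirov} on polytopes with few vertices. They also use the standard device of a learner that falls back on a safe algorithm when a running test fails, as in~\cite{ddk}.

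\section{Preliminaries}

Let $n\ge2$ and $A\in[0,1]^{n\times m}$. When $x\in\Delta_n$ and $y\in\Delta_m$ are played, the row player pays $x^\top Ay$. Let $v$ be the value of the game and $y^*$ a minimax strategy of the column player. The \emph{gap} of $x$ is
\[
g(x)=\max_j x^\top Ae_j-v\in[0,1].
\]
It vanishes exactly on the row player's minimax strategies. We write $\|\cdot\|$ for the Euclidean norm and $\tv(x,x')=\frac12\|x-x'\|_1$. For $x,x'\in\Delta_n$ and $\ell\in[0,1]^n$,
\begin{equation}\label{eq:tv}
|\langle x-x',\ell\rangle|\le\tv(x,x'),\qquad \|x-x'\|\le\sqrt2\,\tv(x,x').
\end{equation}

Given loss vectors $\ell_1,\ell_2,\dots\in[0,1]^n$, the regret of $x_1,x_2,\dots$ is
\[
\Reg_t=\sum_{\tau\le t}\langle x_\tau,\ell_\tau\rangle-\min_{x\in\Delta_n}\sum_{\tau\le t}\langle x,\ell_\tau\rangle .
\]
Round $t$ is \emph{idle} if $\ell_t$ is a multiple of the all-ones vector $\one$, and \emph{active} otherwise. Idle rounds contribute nothing to the regret.

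Exponential weights with rate $\sqrt{8\ln n/t}$ has regret at most $\sqrt{2t\ln n}+\sqrt{(\ln n)/8}$ on every sequence~\cite[Theorem~2.3]{cbl}. Let $z_t$ be the strategy in round $t$ of this algorithm when it is run on the active rounds only. Then $z_{t+1}=z_t$ after an idle round, and $(z_t)$ has regret at most $2\sqrt{t\ln n}$.

\section{Problem Setting}\label{sec:setting}

In round $t$ the players choose $x_t$ and $y_t$ simultaneously. The row player then sees $\ell_t=Ay_t$, and the designer sees $A^\top x_t$. A \emph{design} consists of a matrix $A\in[0,1]^{n\times m}$ and a possibly randomised policy for choosing the $y_t$.

\begin{defn}
The class $\cL(R,\sigma)$ consists of all maps from past loss vectors to strategies such that, on every loss sequence in $[0,1]^n$ and for every $t$, we have $\Reg_t\le R(t)$, and $\tv(x_t,x_{t+1})\le\sigma_t$ if round $t$ is idle. The \emph{error} of a design in round $t$ is
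\[
\epsilon(t)=\sup_{\cL(R,\sigma)}\E\|x_t-x^*\|.
\]
\end{defn}

This class does not depend on the game. If $Ay^*=v\one$, the members of $\cL(R,0)$ are stable in the sense of~\cite{source}. That equality holds for the matrices of~\cite{source}, and in every game where the row player has a fully mixed minimax strategy.

Let $S$ be the support of $x^*$, let $s=|S|$, and let $\mu=\min_{i\in S}x^*_i$. Set $m_0=n$ if $s=n$, and $m_0=s+1$ otherwise. For $m\ge m_0$ define
\[
k=\min\{m-m_0+1,\;s\},\qquad \gamma=\sqrt{k/s}.
\]
Finally, fix an action $i_0$ with $x^*_{i_0}\le1/2$, so that $\|e_{i_0}-x^*\|\ge1/2$.

\section{Designing Games with a Sharp Minimax Solution}

We split the zero-sum vectors on $S$ into orthogonal subspaces, and use a simplex of columns in each. A cosine basis keeps the entries bounded.

\begin{theorem}\label{thm:design}
If $m\ge m_0$, there are explicit $A\in[0,1]^{n\times m}$ and $y^*\in\Delta_m$ with $A^\top x^*=\frac12\one$, $Ay^*=\frac12\one$ and
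\[
g(x)\ge\frac{\gamma}{30}\,\|x-x^*\|\qquad\text{for all }x\in\Delta_n .
\]
\end{theorem}

\begin{proof}
Assume $S=[s]$, and first let $s\ge2$. Put $d=s-1$ and $q=\min\{k,d\}\ge k/2$. For $r\in[d]$, let $h_r$ have entries $\sqrt{2/s}\,\cos(\pi r(2i-1)/(2s))$ for $i\in S$, and zeros elsewhere. These vectors are an orthonormal basis of the zero-sum vectors supported on $S$. Partition $[d]$ into $q$ nonempty groups of size at most $\lceil d/q\rceil\le 2d/q$. Let $F$ consist of the vectors $h_r$ and, for each group $G$, the vector $-|G|^{-1}\sum_{r\in G}h_r$.

For each $\phi\in F$, give $A$ a column with entries
\[
\tfrac12+\sqrt{s/32}\,\big(\phi_i-\langle\phi,x^*\rangle\big)\quad(i\in S),\qquad \tfrac12\quad(i\notin S).
\]
They lie in $[0,1]$ because $|\phi_i|\le\sqrt{2/s}$. If $s<n$, add a column equal to $\frac12$ on $S$ and to $1$ elsewhere. This uses $m_0-1+q\le m$ columns. Let any others equal $\frac12\one$.

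Clearly $A^\top x^*=\frac12\one$. Let $y^*$ put weight $1/(2d)$ on the column of each $h_r$, and weight $|G|/(2d)$ on the column of each group $G$. The corresponding average of $F$ is zero, so $Ay^*=\frac12\one$. Hence $v=\frac12$.

Given $x$, let $x_S$ be $x$ with its entries outside $S$ set to zero. Put $\nu=\sum_{i\notin S}x_i$ and $\xi=x_S-(1-\nu)x^*$, a zero-sum vector supported on $S$. Against $x$, the column of $\phi$ pays $\frac12+\sqrt{s/32}\,\langle\phi,\xi\rangle$. Write $M=\max_{\phi\in F}\langle\phi,\xi\rangle$ and $a_r=\langle h_r,\xi\rangle$.

In each group, $a_r\le M$ and $\sum_{r\in G}a_r\ge-|G|M$. So $M\ge0$, and the negative parts of these $a_r$ sum to at most $2|G|M$. It follows that $\sum_{r\in G}a_r^2\le5|G|^2M^2$. Summing over groups gives
\[
\|\xi\|^2\le10d^2M^2/q\le20s^2M^2/k .
\]
Thus $g(x)\ge\sqrt{s/32}\,M\ge\gamma\|\xi\|/26$. Also $g(x)\ge\nu/2$, by the added column if $s<n$ and trivially otherwise. Therefore
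\[
\|x-x^*\|\le\|\xi\|+2\nu\le(26/\gamma+4)\,g(x)\le30\,g(x)/\gamma .
\]
If $s=1$, take $F$ empty and put $y^*$ on a constant column, which exists since $m\ge2$. Then $\xi=0$ and the last display still holds.
\end{proof}

The added column matters. For $x=y=(\frac12,\frac12,0)$, the third row of the matrix in Theorem~3 of~\cite{source} is identically $v$. It is thus a second minimax strategy, and that construction does not give uniqueness for this target.

We next bound the sharpness of an arbitrary matrix, using the following result.

\begin{theorem}[Tikhomirov~\cite{tikhomirov}]\label{thm:tikh}
There is an absolute constant $C_0$ with the following property. Let $P$ be a $d$-dimensional polytope in the unit ball of $\mathbb R^d$, with the origin in its interior and with $N$ vertices, where $d+1\le N\le2d$. Then every ball in $P$ centred at the origin has radius at most $C_0\sqrt{N-d}/d$.
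\end{theorem}

Call $u\in\mathbb R^n$ \emph{feasible} if $\|u\|=1$, $\sum_iu_i=0$, and $u_i\ge0$ for $i\notin S$. An example is $u^0=(e_{i'}-e_i)/\sqrt2$ with $i\in S$ and $i'\ne i$. It satisfies $\langle u^0,\ell\rangle\le1/\sqrt2$ for all $\ell\in[0,1]^n$.

\begin{lemma}\label{lem:direction}
Let $A\in[0,1]^{n\times m}$ and $K_0=\max\{1,\sqrt2\,C_0\}$.
\begin{enumerate}
\item[(a)] If $m\ge m_0$, some feasible $u$ has $\max_ju^\top Ae_j\le K_0\gamma$.
\item[(b)] If $m<m_0$ and $Ay$ is a multiple of $\one$ for some $y\in\Delta_m$, some feasible $u$ has $A^\top u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $d=s-1$. If $m>2d$, then $k\ge\max\{1,s-1\}\ge s/2$, and $u^0$ works. Otherwise $s\ge2$ and $m-d\le k+1\le2k$. Project the columns onto the $d$-dimensional space of zero-sum vectors supported on $S$, and let $P$ be their convex hull. It lies in the ball of radius $\sqrt s/2$.

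If the origin is not interior to $P$, separation gives a unit $u$ in this space with $\max_ju^\top Ae_j\le0$. If it is interior, Theorem~\ref{thm:tikh} gives a facet at distance at most $\frac{\sqrt s}{2}C_0\sqrt{2k}/d\le\sqrt2\,C_0\gamma$ from the origin. Take $u$ to be its outer unit normal.

(b) Choose $S'\supseteq S$ with $|S'|=m_0$. The zero-sum vectors supported on $S'$ form a space of dimension $m_0-1$. The map $A^\top$ sends it into $y^\perp$, which has dimension $m-1<m_0-1$. So it contains a unit vector $u$ with $A^\top u=0$. As $|S'\setminus S|\le1$, one of $\pm u$ is feasible.
\end{proof}

\section{Last Round Convergence in Two-Player Zero-Sum Games}

We first show that neither LRCA nor any other deterministic policy makes all stable learners converge.

\begin{claim}\label{claim:sure}
For every $x^*$ there is a learner in $\cL(8\sqrt{t\ln n},0)$ whose strategies converge to $x^*$ on no loss sequence.
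\end{claim}

\begin{proof}
Let $N$ be the number of active rounds before round $t$. If $N+1$ is a square, play $e_{i_0}$. Otherwise play $z_t$ if $z_t\ne x^*$, and play $x^*+2^{-N}(e_{i_0}-x^*)$ if $z_t=x^*$. This learner does not move after idle rounds. Each value of $N$ occurs in at most one active round, so its regret is at most $2\sqrt{t\ln n}+\sqrt t+1\le8\sqrt{t\ln n}$. If finitely many rounds are active, it ends at a fixed point other than $x^*$. If infinitely many are, it plays $e_{i_0}$ infinitely often.
\end{proof}

The designer must therefore intervene infinitely often, and any intervention may send the learner far away. We confine the interventions to short phases and start each phase at a random time. A given round is then unlikely to fall inside a phase. The threshold for ending a phase grows with its duration, which balances duration against accuracy without knowledge of the regret.

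In the rest of this section $A\in[0,1]^{n\times m}$ is arbitrary, and the learner may randomise. A \emph{check} is a round $\tau$ in which the designer plays $y^*$ and computes $g(x_\tau)$ from her feedback. A \emph{push} is a round $\tau+1$, following a check, in which she plays a column $j$ maximising $x_\tau^\top Ae_j$.

\begin{algorithm}[h]
\caption{Randomly timed guidance}\label{alg}
\textbf{Input:} $\kappa\in(0,1]$ and integers $1\le L_1\le L_2\le\cdots$\\
Set $t_0=0$ and $t_b=t_{b-1}+3L_b$. Block $b$ consists of rounds $t_{b-1}+1,\dots,t_b$.\\
Play $y^*$ in every round that is not a push.\\
\For{$b=1,2,\dots$}{
Draw $U_b$ uniformly from $\{1,\dots,L_b\}$.\\
\For{$w=1,\dots,L_b$}{
Check in round $\tau_w=t_{b-1}+U_b+2(w-1)$.\\
If $g(x_{\tau_w})\le\kappa w/L_b$ or $w=L_b$, end the phase (leave the inner loop).\\
Otherwise push in round $\tau_w+1$.
}}
\end{algorithm}

Our analysis needs only a weak form of stability.

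\begin{defn}
Let $\omega(t,t')\ge0$, defined for $t\le t'$, be nonincreasing in $t$ and nondecreasing in $t'$. A learner is \emph{$\omega$-stable} if $\tv(x_t,x_{t'})\le\omega(t,t')$ whenever $y_t=\dots=y_{t'-1}=y^*$. We write $\Sigma_t=\sum_{\tau<t}\omega(\tau,\tau+1)$.
\end{defn}

Stability in~\cite{source} is the case $\omega=0$. To treat gaps and distances together, call $D:\Delta_n\to[0,1]$ a \emph{$\kappa$-gauge} if $\kappa D\le g$ and $|D(x)-D(x')|\le\tv(x,x')$. By~\eqref{eq:tv}, $g$ is a $\kappa$-gauge for every $\kappa\in(0,1]$. In the game of Theorem~\ref{thm:design}, $\|x-x^*\|/\sqrt2$ is a $(\gamma/30)$-gauge.

\begin{lemma}\label{lem:budget}
Suppose the learner is $\omega$-stable and the designer plays $y^*$ except when she pushes. Let $P_t$ be the set of checks $\tau<t$ that are followed by a push. Then $\sum_{\tau\in P_t}g(x_\tau)\le\Reg_t+\Sigma_t$.
\end{lemma}

\begin{proof}
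A minimax row strategy loses at most $v$ per round, so $\sum_{\tau\le t}(x_\tau^\top Ay_\tau-v)\le\Reg_t$. Terms with $y_\tau=y^*$ are nonnegative. By~\eqref{eq:tv}, the term of a push in round $\tau+1$ is at least $g(x_\tau)-\omega(\tau,\tau+1)$.
\end{proof}

\begin{theorem}\label{thm:anytime}
Run Algorithm~\ref{alg} against an $\omega$-stable learner, and let $D$ be a $\kappa$-gauge. For every round $t$ in a block $b\ge2$ and every number $B\ge1$,
\[
\E D(x_t)\le6\sqrt{\frac{B}{\kappa L_{b-1}}}+\omega(t_{b-2}+1,t)+\Pr(\Reg_t+\Sigma_t>B).
\]
\end{theorem}

\begin{proof}
Put $\zeta=\sqrt{B/(\kappa L_{b-1})}$. Since $D\le1$, it suffices to bound the contribution of the event $\Reg_t+\Sigma_t\le B$. We work on this event. Say that $t$ is \emph{exposed} if it lies strictly between the first and last checks of block $b$.

Suppose $t$ is exposed. By the end of round $t$, block $b$ has had $r=\lceil(t-\tau_1)/2\rceil$ pushes. Lemma~\ref{lem:budget} gives
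\[
B\ge\sum_{w=1}^r\frac{\kappa w}{L_b}\ge\frac{\kappa r^2}{2L_b}.
\]
Hence $1\le t-\tau_1\le2\sqrt{2L_bB/\kappa}$. These bounds are deterministic, and $\tau_1$ is uniform on $L_b$ integers. So this case has probability at most $2\sqrt{2B/(\kappa L_b)}\le2\sqrt2\,\zeta$.

Suppose $t$ is not exposed. If the last check of block $b$ occurs no later than $t$, consider the phase of block $b$. Otherwise $t\le\tau_1$, and we consider the phase of block $b-1$. Let $L\ge L_{b-1}$ be the parameter of this phase, $W$ its number of checks, and $\tau$ its last check. Then $t_{b-2}<\tau\le t$, and the designer plays $y^*$ in rounds $\tau,\dots,t-1$.

The phase had $W-1$ pushes, so Lemma~\ref{lem:budget} gives $W-1\le\sqrt{2LB/\kappa}$ as above. Either reason for ending the phase implies $D(x_\tau)\le W/L$. Since $1/L\le\zeta$,
\[
D(x_t)\le W/L+\omega(\tau,t)\le(1+\sqrt2)\,\zeta+\omega(t_{b-2}+1,t).
\]
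Adding the two cases and using $1+3\sqrt2<6$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:stable}
Run Algorithm~\ref{alg} with $L_b=2^{b-1}$ against a stable learner, and let $D$ be a $\kappa$-gauge. If $\limsup\Reg_t/t\le0$ almost surely, then $\E D(x_t)\to0$. If $\Reg_t\le R(t)$ always, with $R\ge1$ nondecreasing, then for all $t$ and $T$,
\[
\E D(x_t)\le21\sqrt{\frac{R(t)}{\kappa t}},\qquad
\E\sum_{t\le T}\Big(\max_{y}x_t^\top Ay-x_t^\top Ay_t\Big)\le42\sqrt{\frac{TR(T)}{\kappa}} .
\]
\end{corollary}

\begin{proof}
In a block $b\ge2$ we have $t\le12L_{b-1}$. For the first assertion take $B=\eta t$, let $t\to\infty$, and then let $\eta\to0$. For the rate take $B=R(t)$; in block~1 the bound exceeds $1$. Finally, the designer earns at least $v$ in each round, so the last sum is at most $\sum_{t\le T}g(x_t)$. Apply the rate with $D=g$.
\end{proof}

Thus the designer also has no regret, even against her best response in each round. When only one known round matters, it suffices to replace the damped step of LRCA by a full push and to stop at the right moment.

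\begin{theorem}\label{thm:deadline}
Let $1\le W\le T/2$ be an integer. Suppose the learner is $\omega$-stable and always satisfies $\Reg_T+\Sigma_T\le B$, where $B$ is known. Then a deterministic policy achieves, for every $\kappa$-gauge $D$,
\[
D(x_T)\le\frac{B}{\kappa W}+\omega(T-2W+1,T).
\]
In particular, $g(x_T)\le R(T)/\lfloor T/2\rfloor$ is achievable against stable learners with regret bound $R$.
\end{theorem}

\begin{proof}
Play $y^*$ through round $T-2W$. Then alternate checks and pushes until a check finds $g(x_\tau)\le B/W$, and play $y^*$ afterwards. If all $W$ checks failed, their gaps would sum to more than $B$, contradicting Lemma~\ref{lem:budget}. At the successful check $D(x_\tau)\le B/(\kappa W)$, and $\tv(x_\tau,x_T)\le\omega(T-2W+1,T)$.
\end{proof}

FTRL with a fixed regulariser is stable when $Ay^*=v\one$~\cite{source}. With decreasing step sizes or optimistic predictions it generally is not. It is still covered by Theorem~\ref{thm:anytime}.

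\begin{theorem}\label{thm:ftrl}
Let $\psi:\Delta_n\to[0,\Omega]$ be continuous and $1$-strongly convex for $\|\cdot\|_1$. Suppose that $Ay^*=v\one$ and that, for arbitrary predictions $\hat\ell_t\in[0,1]^n$,
\[
x_t=\argmin_{x\in\Delta_n}\Big\langle x,\hat\ell_t+\sum_{\tau<t}\ell_\tau\Big\rangle+\sqrt t\,\psi(x).
\]
This learner is $\omega$-stable with $\omega(t,t')=(1+\sqrt\Omega)\sqrt{(t'-t)/t}$. Algorithm~\ref{alg} with $L_b=\lceil(t_{b-1}+1)^{3/4}\rceil$ gives $\E D(x_t)=O(t^{-1/8})$ for every $\kappa$-gauge $D$.
\end{theorem}

\begin{proof}
Let $\bar x_t$ be the minimiser without $\hat\ell_t$. Adding the strong convexity inequalities at the two minimisers gives $\sqrt t\,\|x_t-\bar x_t\|_1^2\le\langle\bar x_t-x_t,\hat\ell_t\rangle$. Hence $\tv(x_t,\bar x_t)\le1/(4\sqrt t)$. If rounds $t,\dots,t'-1$ are idle, the same argument gives
\[
\sqrt t\,\|\bar x_t-\bar x_{t'}\|_1^2\le(\sqrt{t'}-\sqrt t)\big(\psi(\bar x_t)-\psi(\bar x_{t'})\big),
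\]
so $\|\bar x_t-\bar x_{t'}\|_1^2\le\Omega(t'-t)/t$. The triangle inequality proves $\omega$-stability.

The sequence $(\bar x_t)$ has regret at most $(\Omega+1)\sqrt t$ by the standard FTRL bound~\cite[Theorem~1]{mcmahan}. The predictions add at most $\sum_{\tau\le t}1/(4\sqrt\tau)$, so $\Reg_t+\Sigma_t=O(\sqrt t)$. For $t$ in block $b$, both $L_{b-1}$ and $L_b$ are of order $t^{3/4}$. Theorem~\ref{thm:anytime} now gives the rate.
\end{proof}

The classes $\cL(R,\sigma)$ with $\sigma\ne0$ also contain natural algorithms. If $x_i\propto e^{-\eta a_i}$ has entropy $H$, then $\partial x_i/\partial\ln\eta=x_i(\ln x_i+H)$. This vector has $\ell_1$ norm at most $2\ln n$. So exponential weights with $\eta_t\propto t^{-1/2}$ moves by at most $\sigma_t=(\ln n)/(2t)$ after an idle round.

\section{Optimal Rates of Guidance}

The lower bounds come from a conflict. With few active rounds, the learner can afford to stay away from the target. But if a given round is likely to be active, the learner can be far away in the next one. The following lemma makes this precise for an arbitrary design. It does not assume that $x^*$ is a minimax strategy.

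\begin{lemma}\label{lem:lower}
Let $R$ be nondecreasing with $R(t)\ge8\sqrt{t\ln n}$, and fix a design. Let $u$ be feasible and let $\lambda\ge\max\{0,\max_ju^\top Ae_j\}$. Let $0<\delta\le\mu/3$ and $1\le T_0<T$, where either $T_0=1$ or $\sum_{t=T_0}^{T-1}\sigma_t\ge2\delta$. Then
\begin{equation}\label{eq:lower}
\epsilon(T)\ge\delta\Big(1-8\delta\lambda\sum_{t=T_0}^{T-1}\frac{\min\{1,2\epsilon(t+1)\}}{R(t)}\Big).
\end{equation}
Moreover, if no $y\in\Delta_m$ makes $Ay$ a multiple of $\one$, then $\epsilon(T)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the open Euclidean ball of radius $\delta$ about $x^*$. Note that $e_{i_0}\notin\mathcal B$. For $z\in\Delta_n$, put $\Phi(z)=z+2\delta u$ if $z\in\mathcal B$, and $\Phi(z)=z$ otherwise. Then $\Phi(z)\notin\mathcal B$. Also $\Phi(z)\in\Delta_n$, since $u$ is feasible and $3\delta\le\mu$. Define the nondecreasing counter
\[
Z_t=\sum_{\tau=T_0}^{t}\frac{2\delta\max\{0,\langle u,\ell_\tau\rangle\}}{R(\tau)},
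\]
which does not change in idle rounds.

\emph{A reference learner.} It starts at $\Phi(z_1)$ if $T_0=1$, and at $z_1$ otherwise. It then updates as follows.
\begin{itemize}
\item After an active round $t$, it sets $x_{t+1}=\Phi(z_{t+1})$ if $t\ge T_0$ and $Z_t\le1/4$. Otherwise it sets $x_{t+1}=z_{t+1}$.
\item After an idle round $t$, it does not move, with one exception. If $t\ge T_0$, rounds $T_0,\dots,t$ were all idle, and $x_t\in\mathcal B$, it moves along the segment towards $e_{i_0}$ by total variation distance $\min\{\sigma_t,\tv(x_t,e_{i_0})\}$.
\end{itemize}
This learner respects the bound $\sigma_t$. To bound its regret on an arbitrary sequence, compare its loss with that of $(z_\tau)$ in the active rounds up to time $t$. Before $T_0$ the two agree. The first active round from $T_0$ onwards costs at most $1$ extra, as does the round in which $Z$ first exceeds $1/4$. In later active rounds with $Z_{\tau-1}>1/4$, the two agree again.

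Every remaining active round has $x_\tau=\Phi(z_\tau)$ and $Z_\tau\le1/4$. It costs at most $2\delta\max\{0,\langle u,\ell_\tau\rangle\}$ extra, and these costs sum to at most $R(t)/4$. Since $(z_\tau)$ has regret at most $R(t)/4$ and $R(t)>6$,
\[
\Reg_t\le R(t)/2+2\le R(t)-1 .
\]

\emph{Active rounds cause error.} Let $\pi_t$ be the probability that round $t$ is active when the design faces the reference learner. For a fixed $t$, consider the following variant. If round $t$ is active, it plays $e_{i_0}$ from round $t+1$ through the next active round. At all other times it plays as the reference learner would on the same losses. It switches only after active rounds and has at most $1$ more regret, so it belongs to $\cL(R,\sigma)$. The first $t$ rounds have the same law against both learners. Hence $\epsilon(t+1)\ge\pi_t/2$. This proves the last assertion, where $\pi_{T-1}=1$.

\emph{Too few active rounds cause error.} We claim that the reference learner has $x_T\notin\mathcal B$ whenever $Z_{T-1}\le1/4$. If some round in $[T_0,T-1]$ is active, the learner is outside $\mathcal B$ after the last such round and then stays still. Suppose all these rounds are idle. Once outside $\mathcal B$ the learner stays still, which settles the case $T_0=1$. In the other case, $x_T\in\mathcal B$ would force $x_{T_0},\dots,x_T\in\mathcal B$. Coordinate $i_0$ would then have grown by $\sum_{t=T_0}^{T-1}\sigma_t\ge2\delta$, which is impossible inside $\mathcal B$.

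Under the design, $\langle u,\ell_t\rangle\le\lambda$ in every round. Markov's inequality therefore gives
\[
\Pr(x_T\in\mathcal B)\le4\,\E Z_{T-1}\le8\delta\lambda\sum_{t=T_0}^{T-1}\frac{\pi_t}{R(t)} .
\]
Together with $\pi_t\le\min\{1,2\epsilon(t+1)\}$, this proves~\eqref{eq:lower}.
\end{proof}

For $m\ge m_0$ and $p\in\{1,2\}$, define
\[
\rho_p(t)=\max\Big\{\Big(\frac{R(t)}{\gamma t}\Big)^{1/p},\ \Big(\frac{R(t)\sigma_t}{\gamma}\Big)^{1/(p+1)}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $n\ge2$, $m\ge1$ and $x^*\in\Delta_n$. Let $R(t)=Ct^\beta$ and $\sigma_t=ct^{-\alpha}$, where $\frac12\le\beta<1$, $C\ge8\sqrt{\ln n}$ and $c,\alpha\ge0$. All infima below are over designs.
\begin{enumerate}
\item[(a)] Suppose $m\ge m_0$ and $\alpha>\beta$. There is a constant $K$, depending only on $\alpha$ and $\beta$, such that
\[
\frac1K\le\inf\frac{\epsilon(T)}{\rho_1(T)}\le K\ \text{ for all sufficiently large }T,
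\qquad
\frac1K\le\inf\,\limsup_{t\to\infty}\frac{\epsilon(t)}{\rho_2(t)}\le K .
\]
\item[(b)] Suppose $m<m_0$, or $c>0$ and $\alpha\le\beta$. Then $\liminf_{T\to\infty}\,\inf\epsilon(T)>0$.
\end{enumerate}
Stable learners are covered by (a), with $c=0$ and $\alpha=1$.
\end{theorem}

\begin{proof}
In the proof of (a), implied constants depend only on $\alpha$ and $\beta$. The meaning of ``large'' may depend on all the parameters. Put
\[
\Lambda_p(t)=\frac{R(t)}{\gamma\rho_p(t)^p}=\min\Big\{t,\ \Big(\frac{R(t)}{\gamma\sigma_t^{\,p}}\Big)^{1/(p+1)}\Big\},
\]
where the second entry is infinite if $c=0$. Then $\rho_p$ decreases to zero and $\Lambda_p$ increases to infinity. Also $\sigma_t\Lambda_p(t)\le\rho_p(t)$, with equality when the second entry attains the minimum. Each of $R$, $\sigma$, $\rho_p$ and $\Lambda_p$ changes by a bounded factor when $t$ changes by a factor of at most $16$.

\emph{Upper bounds in (a).} Use the matrix of Theorem~\ref{thm:design}, with $\kappa=\gamma/30$ and $D(x)=\|x-x^*\|/\sqrt2$. Rounds in which $y^*$ is played are idle. So every learner in $\cL(R,\sigma)$ is $\omega$-stable with $\omega(t,t')=\sum_{\tau=t}^{t'-1}\sigma_\tau$. Since $\alpha>\beta\ge\frac12$, we have $\Sigma_t=o(R(t))$. We may thus take $B=2R(t)$ for large $t$.

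For a deadline $T$, apply Theorem~\ref{thm:deadline} with $W=\lfloor\Lambda_1(T)/4\rfloor\le T/4$. It gives
\[
\epsilon(T)=O\Big(\frac{R(T)}{\gamma\Lambda_1(T)}+\sigma_T\Lambda_1(T)\Big)=O(\rho_1(T)).
\]

Without a deadline, run Algorithm~\ref{alg} with $L_b=\lceil\Lambda_2(t_{b-1}+1)\rceil\le t_{b-1}+1$. Then $t_b+1\le4(t_{b-1}+1)$, so $t_{b-2}+1\ge t/16$ for $t$ in block $b\ge2$. For large $t$, both $L_{b-1}$ and $L_b$ are therefore of order $\Lambda_2(t)$. Theorem~\ref{thm:anytime} gives
\[
\epsilon(t)=O\Big(\sqrt{\frac{R(t)}{\gamma\Lambda_2(t)}}+\sigma_t\Lambda_2(t)\Big)=O(\rho_2(t)).
\]

\emph{Lower bounds in (a).} Fix a design and take $u$ from Lemma~\ref{lem:direction}(a), with $\lambda=K_0\gamma$. Let $\delta=\theta\rho_p(T)$ with $0<\theta\le1/8$. Then $\delta\le\mu/3$ for large $T$.

If $\Lambda_p(t)=t$ for all large $t$, take $T_0=1$. Otherwise, since both entries of the minimum are power laws, $\sigma_t\Lambda_p(t)=\rho_p(t)$ for all large $t$. In that case take $T_0=T-\lceil\Lambda_p(T)/4\rceil\ge T/2$, so that $\sum_{t=T_0}^{T-1}\sigma_t\ge\rho_p(T)/4\ge2\delta$. Lemma~\ref{lem:lower} applies in both cases. There is also a constant $K_1=K_1(\alpha,\beta)\ge1$ such that, for large $T$,
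\begin{equation}\label{eq:sum}
\sum_{t=T_0}^{T-1}\frac{\rho_p(t)^{p-1}}{R(t)}\le K_1\Lambda_p(T)\frac{\rho_p(T)^{p-1}}{R(T)}=\frac{K_1}{\gamma\rho_p(T)} .
\end{equation}
In the first case this holds because the summand is eventually a constant multiple of $t^{-\beta}$ or $t^{-(1+\beta)/2}$, and $\beta<1$. In the second case there are at most $\Lambda_p(T)$ summands, each within a bounded factor of the value at $T$.

For $p=1$, inequalities~\eqref{eq:lower} and~\eqref{eq:sum} give $\epsilon(T)\ge\theta\rho_1(T)(1-8\theta K_0K_1)$. Choose $\theta=1/(16K_0K_1)$. The required size of $T$ does not depend on the design, so the first lower bound follows.

For $p=2$, take $\theta=1/8$ and $\eta=1/(20K_0K_1)$. Suppose that $\epsilon(t)\le\eta\rho_2(t)$ for all $t\ge t_*$. The terms with $t<t_*$ contribute $o(1)$ to the bracket in~\eqref{eq:lower}, since $\delta\to0$. For the others use $\epsilon(t+1)\le\eta\rho_2(t)$ and~\eqref{eq:sum}. For large $T$ this gives
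\[
\epsilon(T)\ge\frac{\rho_2(T)}8\big(1-2\eta K_0K_1-o(1)\big)\ge\frac{\rho_2(T)}{16}>\eta\rho_2(T),
\]
a contradiction. Hence $\limsup\epsilon(t)/\rho_2(t)\ge\eta$ for every design.

\emph{Part (b).} Let $m<m_0$ and $T\ge2$. If no $Ay$ is a multiple of $\one$, then $\epsilon(T)\ge1/2$ by Lemma~\ref{lem:lower}. Otherwise Lemma~\ref{lem:direction}(b) allows $\lambda=0$, and~\eqref{eq:lower} with $T_0=1$ gives $\epsilon(T)\ge\mu/3$.

Now let $c>0$ and $\alpha\le\beta$, so that $R(T)\sigma_T\ge Cc$. Take $u=u^0$, $\lambda=1$, a constant $\delta\le\mu/3$, and $T_0=T-\lceil2\delta/\sigma_T\rceil$. Since $\alpha<1$, we have $T_0\ge T/2$ for large $T$. The sum in~\eqref{eq:lower} is then at most $2(T-T_0)/R(T)\le4\delta/(Cc)+o(1)$. If $\delta$ is small enough, every design has $\epsilon(T)\ge\delta/2$ for all large $T$.
\end{proof}

\section{Conclusion}

We have determined how accurately a system designer can guide a no-regret learner about which she knows only a regret bound and a bound on its idle movement. For stable learners with regret $O(\sqrt t)$, accuracy $\epsilon$ takes $\Theta(\epsilon^{-2})$ rounds when the deadline is known. Without a deadline, convergence requires randomisation, holds in mean but not almost surely, and has optimal rate $t^{-1/4}$. Exactly $m_0$ columns are needed, and columns beyond $2s$ improve the error by at most a constant factor.

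The lower bounds are asymptotic and concern the worst learner in the class, so particular algorithms may be guided faster. In particular, we do not claim that the rate in Theorem~\ref{thm:ftrl} is optimal. We have not treated a designer who sees only sampled actions, or one who has only partial control of the matrix.

\begin{thebibliography}{99}
\bibitem{bks} H.~F. Bohnenblust, S.~Karlin and L.~S. Shapley. Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}, 1950.
\bibitem{brown} W.~Brown, C.~Papadimitriou and T.~Roughgarden. Online Stackelberg optimization via nonlinear control. arXiv:2406.18805, 2024.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{ddk} C.~Daskalakis, A.~Deckelbaum and A.~Kim. Near-optimal no-regret algorithms for zero-sum games. In \emph{SODA}, 2011.
\bibitem{source} L.~C. Dinh, N.~Bishop and L.~Tran-Thanh. Exploiting no-regret algorithms in system design. arXiv:2007.11172, July 2020. An extended abstract appeared in \emph{AAMAS} 2021.
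\bibitem{strategic} L.~C. Dinh, T.-D. Nguyen, A.~Zemkoho and L.~Tran-Thanh. Achieving better regret against strategic adversaries. arXiv:2302.06652, 2023.
\bibitem{lrca} L.~C. Dinh, L.~Tran-Thanh, T.-D. Nguyen and A.~B. Zemkoho. Last round convergence and no-instant regret in repeated games with asymmetric information. arXiv:2003.11727, 2020.
\bibitem{fiegel} C.~Fiegel, P.~M\'enard, T.~Kozuno, M.~Valko and V.~Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. arXiv:2604.16087.
\bibitem{redesign} Y.~Ma, Y.~Wu and X.~Zhu. Game redesign in no-regret game playing. In \emph{IJCAI}, 2022.
\bibitem{mcmahan} H.~B. McMahan. A survey of algorithms and analysis for adaptive online learning. \emph{Journal of Machine Learning Research}, 18(90):1--50, 2017.
\bibitem{cycles} P.~Mertikopoulos, C.~Papadimitriou and G.~Piliouras. Cycles in adversarial regularized learning. In \emph{SODA}, 2018.
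\bibitem{condition} B.~Mordukhovich, J.~Pe\~na and V.~Roshchina. Applying metric regularity to compute a condition measure of a smoothing algorithm for matrix games. arXiv:1007.4458, 2010.
\bibitem{tikhomirov} K.~E. Tikhomirov. On the distance of polytopes with few vertices to the Euclidean ball. \emph{Discrete \& Computational Geometry}, 53(1):173--181, 2015.
\bibitem{wu} Y.~Wu, J.~McMahan, Y.~Chen, Y.~Chen, X.~Zhu and Q.~Xie. Minimally modifying a Markov game to achieve any Nash equilibrium and value. In \emph{ICML}, 2024.
\bibitem{steering} B.~H. Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~M. McAleer, A.~A. Haupt, A.~Celli, N.~Gatti, V.~Conitzer and T.~Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.
\bibitem{control} H.~Zhang, S.~Du and R.~Dong. A controllability perspective on steering follow-the-regularized-leader learners in games. arXiv:2603.27081, 2026.
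\end{thebibliography}

\end{document}
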